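# An Elementary Privacy Proof for the Smoothed Hellinger Mechanism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Tailoring Differentially Private Bayesian Inference to Distance Between Distributions* releases a Beta posterior through an exponential mechanism. Its score is the Hellinger distance and its scale is the smooth sensitivity of that distance. The main theorem of that paper says that the mechanism is $(\epsilon,\delta)$-differentially private.

This note proves the theorem with the original constants, for every prior, every data size and all privacy parameters. The original argument slides and dilates the distribution of the score, a step that fails on a finite range. We compare the two normalizing sums directly, by a cyclic shift of their terms in one direction and term by term in the other. Everything needed about Beta distributions follows from one product formula.

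## KEYWORDS

Differential privacy, Bayesian inference, Hellinger distance, smooth sensitivity

## 1 INTRODUCTION

A posterior computed from sensitive data must be randomized before it is published. The mechanism $\mathcal M_{\mathcal H}$ of [10] samples one of the possible posteriors, favoring those close to the true one in Hellinger distance. Changing one record changes both the center and the scale of this sampling distribution. A privacy proof has to control the effect of both changes on the normalizer.

**Main contributions.**

- We prove the privacy theorem of [10] (Lemma 5.3 there) without changing the mechanism or its parameters.
- The privacy argument consists of two inequalities between finite sums. It uses neither the admissible-noise framework nor any lemma of [10].
- We show that the same construction fails for a general metric, so some estimate specific to the model is unavoidable.

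**Related Work.**

Dimitrakakis et al. [6] obtain privacy by sampling from the posterior, and Zhang et al. [11] perturb its parameters. Barthe et al. [2] use the Hellinger distance as a score in the ordinary exponential mechanism. The closest work is [10], which combines this score with the smooth sensitivity of Nissim, Raskhodnikova, and Smith [9]. Chaves et al. [4] show that such a combination is not private in general. We know of no argument for the theorem other than the one in [10], whose gap is described in Section 3.

Several ingredients below are known. Bounding weights and normalizers separately, and the tail bound, come from McSherry and Talwar [8]. Charging the tail to $\delta$ when the scale changes comes from [9] and is also used in [10]. The product formula is classical (see [3]), and Lemma 5.1(c) is a gamma-ratio bound in the style of Gurland [7]. The metric $d$ in Section 5.1 belongs to a family studied by Chen et al. [5] and Acharyya et al. [1].

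## 2 PRELIMINARIES

**Beta-binomial System.**

Fix $n\ge1$ and a prior $\mathrm{beta}(\alpha,\beta)$ with $\alpha,\beta>0$. A dataset $\mathbf x\in\{0,1\}^n$ with $k$ ones has posterior
$$\mathsf{BI}(\mathbf x)=r_k=\mathrm{beta}(\alpha+k,\beta+n-k).$$
We call $k$ the *count* of $\mathbf x$. The candidate outputs are $r_0,\dots,r_n$.

**Differential Privacy.**

Two datasets are *adjacent* if they differ in exactly one entry.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if, for all adjacent $\mathbf x,\mathbf x'$ and every set $U$ of outputs,
$$\Pr[\mathcal M(\mathbf x)\in U]\le e^\epsilon\Pr[\mathcal M(\mathbf x')\in U]+\delta .$$

Throughout, $\epsilon>0$, $0<\delta<1$, and
$$t=\frac\epsilon2,\qquad L=\ln\frac{2(n+1)}{\delta}.$$

## 3 TECHNICAL PROBLEM STATEMENT AND MOTIVATIONS

The aim is to release a candidate close to $\mathsf{BI}(\mathbf x)$ in the Hellinger metric. The distance $H_{ij}$ between $r_i$ and $r_j$ is given by
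$$1-H_{ij}^2=\frac{\mathrm B\big(\alpha+\frac{i+j}2,\ \beta+n-\frac{i+j}2\big)}{\sqrt{\mathrm B(\alpha+i,\beta+n-i)\,\mathrm B(\alpha+j,\beta+n-j)}},$$
where $\mathrm B$ is the beta function. We write $h_l=H_{l,l+1}$.

The privacy argument in [10] cannot just be shortened. Its sliding lemma compares the probabilities of two score values, and it evaluates both by the exponential formula whether or not a candidate attains them. But the score $0$ has probability at least $1/(n+1)$, while a slightly negative score has probability $0$. That lemma therefore fails whenever $\delta<2/(n+1)$. The proof of the dilation lemma takes the same step. We avoid the problem by working with the candidates themselves.

## 4 MECHANISM DEFINITION

By the triangle inequality, the local sensitivity of the score at count $k$ is $\max(h_{k-1},h_k)$, with an undefined term omitted. The nearest dataset with count $k'$ is at Hamming distance $|k-k'|$. Hence the $\gamma$-smooth sensitivity at count $k$ is
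$$S_k=\max_{0\le l<n}\ h_l\,e^{-\gamma\min(|k-l|,\,|k-l-1|)}. \tag{1}$$
In particular, $S_k,S_{k+1}\ge h_k$ and $e^{-\gamma}\le S_k/S_{k+1}\le e^\gamma$.

**Definition 4.1** ([10]). On a dataset with count $k$, the mechanism $\mathcal M_{\mathcal H}$ returns $r_i$ with probability
$$P_k(i)=\frac{e^{-tH_{ki}/S_k}}{Z_k},\qquad Z_k=\sum_{j=0}^n e^{-tH_{kj}/S_k},$$
where
$$\gamma=\ln\Big(1-\frac{\epsilon}{2\ln\frac{\delta}{2(n+1)}}\Big)=\ln\Big(1+\frac tL\Big).$$

**Remark 4.2.** Privacy does not follow from (1) and the metric axioms alone. Put $\rho=e^\gamma$ and replace $H_{ij}$ by $|z_i-z_j|$, where $z_0=0$, $z_1=\rho$ and $z_2=\dots=z_n=\rho+1$. Then $S_1=\rho$ and $S_2=1$. For fixed $\epsilon$ and $\delta=n^{-2}$,
$$P_1(0)=\Theta(1/n),\qquad P_1(0)/P_2(0)=e^{t(\rho+1/\rho)}\big(1+O(1/n)\big).$$
Since $\rho+1/\rho-2=\Theta(1/\ln^2n)$, we get $P_1(0)-e^\epsilon P_2(0)=\Theta(1/(n\ln^2n))>\delta$ for large $n$. By continuity, the violation persists when the coincident points are slightly separated.

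## 5 PRIVACY PROOF

We first record four properties of the distance. We then prove one lemma for each direction of the privacy inequality.

### 5.1 Properties of the Hellinger Distance

Let $\phi(z)=\sqrt{1-e^{-z^2}}$ for $z\ge0$, and define $d_{ij}$ by $H_{ij}=\phi(d_{ij})$. Differentiation gives
$$\phi'(z)^{-2}=\int_1^2e^{pz^2}\,dp .$$
The right side is increasing and log-convex in $z$, and it equals $1$ at $0$. So $\phi'$ decreases from $\phi'(0)=1$, and $\phi'(z+w)\le\phi'(z)\phi'(w)$. By Jensen's inequality the right side is at least $e^{3z^2/2}$. This gives the first bound below, and the second is a direct computation:
$$\phi'\le(1-\phi^2)^{3/4}\le1-\tfrac34\phi^2,\qquad \phi\phi'=ze^{-z^2}\le\frac1{\sqrt{2e}}<\frac{\sqrt3}4. \tag{2}$$

**Lemma 5.1.** *In (c) and (d), let $m=|i-j|\ge1$ and $s=2\alpha+i+j$.*

*(a) $H_{ij}$ increases as $j$ moves away from $i$ on either side.*

*(b) $H_{ik}\le H_{ij}+\phi'(d_{ij})H_{jk}$ for all $i,j,k$.*

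*(c) $d_{ij}\ge\dfrac m{2\sqrt s}$. If $s\ge3$, then also $H_{ij}^2\ge\dfrac{m^2}{4(s-1)+m^2}$.*

*(d) If $i,j<n$, then $H_{ij}\le(1+2/s)\,H_{i+1,j+1}$.*

*Proof.* Put $A_{ij}=1-H_{ij}^2=e^{-d_{ij}^2}$ and
$$f(x,y)=\frac{2\sqrt{xy}}{x+y}=\sqrt{1-\Big(\frac{x-y}{x+y}\Big)^2}=\frac1{\cosh\frac{\ln x-\ln y}2}.$$
From $\mathrm B(x,y)=\Gamma(x)\Gamma(y)/\Gamma(x+y)$ and Euler's formula $\Gamma(x)=\lim_N\frac{N!\,N^x}{x(x+1)\cdots(x+N)}$ we obtain
$$A_{ij}=\prod_{l\ge0}f(\alpha+i+l,\alpha+j+l)\ \prod_{l\ge0}f(\beta+n-i+l,\beta+n-j+l). \tag{3}$$

(a) Every factor decreases as $j$ moves away from $i$.

(b) Since $\tanh$ is concave on $[0,\infty)$, the ratio $(\ln\cosh z)/z^2$ decreases there. So the increasing function $\sqrt{\ln\cosh z}$ is subadditive, and $\sqrt{-\ln f}$ satisfies the triangle inequality. By (3) and Minkowski's inequality, so does $d$. Therefore
$$H_{ik}-H_{ij}\le\int_0^{d_{jk}}\phi'(d_{ij}+w)\,dw\le\phi'(d_{ij})H_{jk}.$$

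(c) Dropping the second product in (3) gives
$$A_{ij}\le\prod_{l\ge0}\Big(1-\frac{m^2}{2(s+2l)^2}\Big).$$
This is at most $e^{-m^2/(4s)}$, because $\sum_l(s+2l)^{-2}\ge1/(2s)$. For the second claim, let $Q(s)=\frac{4(s-1)}{4(s-1)+m^2}$. When $s\ge3$,
$$1-\frac{m^2}{2s^2}\le1-\frac{2m^2}{4s^2-4+m^2(s+1)}=\frac{Q(s)}{Q(s+2)}.$$
Telescoping gives $A_{ij}\le Q(s)$.

(d) Passing from $(i,j)$ to $(i+1,j+1)$ in (3) removes the factor $\sqrt{1-m^2/s^2}$ and adds a factor at most $1$. Thus $A_{ij}\ge(1-m^2/s^2)A_{i+1,j+1}$. Applying (c) to the shifted pair, for which $s+2>3$, we get
$$H_{ij}^2-H_{i+1,j+1}^2\le\frac{m^2}{s^2}A_{i+1,j+1}\le\frac{4(s+1)}{s^2}H_{i+1,j+1}^2 .$$
Finally, $1+4(s+1)/s^2=(1+2/s)^2$. □

### 5.2 Weights on Adjacent Datasets

Fix counts $u$ and $v=u+1$ with $S_u>S_v$. Section 5.5 reduces the theorem to this case. The two distributions have weights $e^{-a_i}$ and $e^{-b_i}$, where
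$$a_i=\frac{tH_{ui}}{S_u},\qquad b_i=\frac{tH_{vi}}{S_v}.$$
Note that $a_u=b_v=0$ and $a_v,b_u\le t$. Put
$$\eta=\frac{S_u}{S_v}-1\le\frac tL,\qquad c=\frac1{S_v}-\frac1{S_u}.$$
For all $i$ and $k$ we have the following identity, and the inequality beside it follows from the triangle inequality:
$$a_k-b_i=t\Big(\frac{H_{uk}-H_{vi}}{S_u}-cH_{vi}\Big),\qquad a_i-b_i\le a_v\le t. \tag{4}$$

Call $i$ *typical* if $a_i\le L$. Then
$$\sum_{i\text{ not typical}}e^{-a_i}\le(n+1)e^{-L}=\delta/2. \tag{5}$$

Let $y_i=cH_{ui}=\eta a_i/t$. Let $g_i=\phi'(d_{ui})$ for $i\le u$, and $g_i=0$ for $i\ge v$. Lemma 5.1(a) and (b) give $H_{vi}-H_{ui}\le g_ih_u$. For typical $i$, both $g_i$ and $y_i$ lie in $[0,1]$, so
$$b_i-a_i\ \le\ b_ug_i+ty_i\ \le\ t(g_i+y_i)\ \le\ t(1+g_iy_i). \tag{6}$$

Let $E$ be the set of typical $i$ with $b_i-a_i>t$. Such an $i$ has $g_i+y_i>1$, which excludes $i\ge u$. Together with (2), this shows that
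$$i\in E\quad\Longrightarrow\quad i<u\ \text{ and }\ H_{ui}<\tfrac43c. \tag{7}$$

### 5.3 Matching Property of $\mathcal M_{\mathcal H}$

**Lemma 5.2.** *Every typical $j$ satisfies $P_u(j)\le e^{\epsilon}P_v(j)$.*

*Proof.* Put $\tau=2t-(b_j-a_j)$. The claim is equivalent to $Z_v\le e^\tau Z_u$, so it suffices to find a permutation $\pi$ with
$$a_{\pi(i)}-b_i\le\tau\qquad\text{for all }i.$$
If $j\notin E$, then $\tau\ge t$, and the identity works by (4).

Let $j\in E$, so that $0\le j<u$, and put $R=g_jH_{uj}$. Then $0<R<\sqrt3/4$ by (2), and $cR=g_jy_j\le1$. From (6),
$$\tau\ge t(1-cR)\ge0,\qquad \tau\ge t-b_u .$$
By Lemma 5.1(a), the ball $I=\{i:H_{vi}<R\}$ is an interval containing $v$. It omits $j$, because $H_{vj}\ge H_{uj}\ge R$. So $I=\{p+1,\dots,q\}$ with $p\ge0$. Let $\pi$ send each $i\in I$ to $i-1$, send $p$ to $q$, and fix every other index.

- **Case $i\notin I$.** Here $H_{v,\pi(i)}\le H_{vi}$, so $H_{u,\pi(i)}-H_{vi}\le h_u\le S_u$. Since $H_{vi}\ge R$, (4) gives $a_{\pi(i)}-b_i\le t(1-cR)\le\tau$.

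- **Case $i\in I\cap\{u,v\}$.** We have $a_{u-1}-b_u\le t-b_u\le\tau$ and $a_u-b_v=0\le\tau$.

- **Case $i\in I\setminus\{u,v\}$.** Let $m=|i-v|$ and $s=2\alpha+u+i-1$ be the parameters of the pair $(u,i-1)$. Let $u'$ be the neighbor of $u$ in the direction of $i-1$. Then $3\le2\alpha+u+u'\le s+m-1$, so Lemma 5.1(c) gives
$$S_u^2\ge H_{uu'}^2\ge\frac1{4s+4m-7}.$$
We claim that $sS_u\ge\sqrt3/2$. By the last display, it suffices to show $(2s-3)^2\ge12(m-1)$, which is trivial for $m=1$. For $m\ge2$, Lemma 5.1(c) and $H_{vi}^2<3/16$ give $s+1>\frac{13}{12}m^2$. Hence $2s-3>\frac{13}6m^2-5\ge\frac{11}3(m-1)$, and squaring proves the claim.

  Thus $sS_u\ge2R$. By Lemma 5.1(d) and (4),
$$a_{i-1}-b_i\le tH_{vi}\Big(\frac2{sS_u}-c\Big)\le tH_{vi}\Big(\frac1R-c\Big)\le t(1-cR)\le\tau.\qquad\square$$

### 5.4 Normalizer Property of $\mathcal M_{\mathcal H}$

**Lemma 5.3.** *Every $j$ satisfies $(1-\delta)P_v(j)\le e^\epsilon P_u(j)$.*

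*Proof.* Since $a_j-b_j\le a_v$, it suffices to show $(1-\delta)Z_u\le e^{2t-a_v}Z_v$. Equivalently, we need $\sum_iT_i\le0$, where
$$T_i=(1-\delta)e^{-a_i}-e^{2t-a_v-b_i}.$$
Using $2t-a_v\ge t$, we bound the terms as follows.

- $T_v\le-e^{-a_v}(e^{2t}-1)\le-(e^t-e^{-t})\le-2t$.
- $T_u\le-\delta$. By (5), this offsets all non-typical indices other than $v$.
- $T_i\le0$ for typical $i\notin E$.
- For $i\in E$, use $1-e^{-z}\le z$, then (6), and then maximize over $a_i$:
$$T_i\le e^{-a_i}(b_i-a_i-t-\delta)\le g_ie^{-a_i}(\eta a_i-\delta)\le g_i\,\eta\,e^{-1-\delta/\eta}.$$

As $\eta L\le t$, it remains to prove that
$$G:=\sum_{i\in E}g_i\ \le\ 2eL\,e^{\delta/\eta}. \tag{8}$$
We may assume $E\neq\emptyset$, so $u\ge1$. Put $\sigma=2\alpha+2u+1$, $\Lambda=\ln(2u+1)$ and $\rho=S_u/S_v$.

*The change of scale is small.* In (1), each $l\ge u$ contributes at least as much to $S_v$ as to $S_u$. Since $S_u>S_v$, it follows that $S_u=h_{u-k}e^{-\gamma(k-1)}$ for some $1\le k\le u$. Using $\rho\le e^\gamma$ and applying Lemma 5.1(d) $k$ times,
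$$\rho^k\le\rho\,e^{\gamma(k-1)}=\frac{h_{u-k}}{S_v}\le\frac{h_{u-k}}{h_u}\le\frac1{1-2k/\sigma}.$$
The function $-\ln(1-z)/z$ is increasing and $2k/\sigma\le2u/(2u+1)$, so
$$\ln\rho\le\frac{2u+1}{\sigma}\cdot\frac\Lambda u\le\frac\Lambda u. \tag{9}$$

*The sum $G$ is logarithmic.* Let $u-M=\min E$. Since $\phi'$ decreases, Lemma 5.1(c) and (7) give
$$G\le\sum_{m=1}^M\phi'\Big(\frac m{2\sqrt\sigma}\Big)\le2\sqrt\sigma\,\phi\Big(\frac M{2\sqrt\sigma}\Big)\le2\sqrt\sigma\,H_{u,u-M}\le\tfrac83\,c\sqrt\sigma .$$
Lemma 5.1(c) also gives $S_v\ge h_u\ge1/(2\sqrt\sigma)$, so $c=(1-1/\rho)/S_v\le2\sqrt\sigma\ln\rho$. By (9),
$$G\le\frac{32}3\Big(1+\frac1{2u}\Big)\Lambda. \tag{10}$$

*Conclusion.* Suppose that (8) fails. Since $G\le u$ and $L\ge\Lambda$, we have $u>5\Lambda$. Then (9) gives $\rho<e^{1/5}<\frac54$, and so $\eta\le\rho\ln\rho\le\frac{5L}{4u}$. Using $e^z\ge1+z$, $z\ge\ln(ez)$ and $n\ge u+1$,
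$$Le^{\delta/\eta}\ge L+\tfrac45u\delta\ge L+\ln\big(\tfrac{4e}5u\delta\big)=\ln\big(\tfrac{8e}5u(n+1)\big)\ge\ln\big(4u(u+2)\big)\ge2\Lambda .$$
Hence $u\ge G>4e\Lambda$. As $\Lambda>1$, this forces $u>10$, hence $\Lambda>3$, hence $u>30$. Now (10) gives $G\le\frac{32}3\cdot\frac{61}{60}\Lambda<10.85\,\Lambda<4e\Lambda$, a contradiction. □

### 5.5 $(\epsilon,\delta)$-Differential Privacy

**Theorem 5.4.** *For all $n\ge1$, $\alpha,\beta>0$, $\epsilon>0$ and $0<\delta<1$, the mechanism $\mathcal M_{\mathcal H}$ is $(\epsilon,\delta)$-differentially private.*

*Proof.* Adjacent datasets have counts $u$ and $v=u+1$. Exchanging zeros with ones, and $\alpha$ with $\beta$, reverses the order of the counts. So we may assume $S_u\ge S_v$, provided we prove the privacy inequality in both directions.

If $S_u=S_v$, the triangle inequality shows that corresponding weights differ by a factor of at most $e^t$. So do the normalizers, and the probabilities differ by a factor of at most $e^{2t}=e^\epsilon$.

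If $S_u>S_v$, let $U$ be any set of outputs. Lemma 5.2, the bound (5) and $Z_u\ge1$ give
$$P_u(U)\le e^\epsilon P_v(U)+\delta/2 .$$
Summing Lemma 5.3 over $U$ gives
$$P_v(U)\le e^\epsilon P_u(U)+\delta P_v(U)\le e^\epsilon P_u(U)+\delta.\qquad\square$$
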